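# When Do Features Save Data? Efficient Learning with Successor and Precedence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether features reduce the amount of positive data needed to learn grammars of forbidden substrings or subsequences. We fix the constraint size $k\ge2$. Examples are drawn uniformly from the target's words of length $N$, and learners may use time polynomial in the size of the alphabet $\Sigma$. Memorizing the attested subfactors then takes on the order of $|\Sigma|^k$ examples. For substrings, we show that a grammar with $s$ feature-based constraints can be learned to relative error $\varepsilon$ from $O(ksN\log^2|\Sigma|/\varepsilon)$ examples. For subsequences, the same bound holds if $\mathsf{NP}=\mathsf{RP}$. Otherwise, for every $\eta>0$, efficient learners that return constraints of bounded size need more than $|\Sigma|^{k-\eta}$ examples in the worst case, even when $s$, $N$ and $1/\varepsilon$ are at most $|\Sigma|^\eta$. If one-way functions secure against circuits exist, this lower bound holds for all efficient learners, whatever their hypotheses.

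## 1 Introduction

Linguists state constraints with features because a single such constraint covers many sequences of sounds. It is natural to expect that a learner who knows the features needs fewer examples. Chandlee et al. (2019) showed that feature-based subfactors are partially ordered. They gave a bottom-up algorithm, now called BUFIA, which finds the most general subfactors absent from a sample. They also cautioned that an exponentially more compact representation need not be easier to learn with, and they left the matter there.

The difficulty is that a gap in the data may be systematic or accidental. Wilson and Gallagher (2018) argued that statistics are needed to tell the two apart. Rawski (2021) proposed structural principles for choosing among BUFIA's constraints, and Swanson et al. (2026) showed that a non-statistical learner succeeds on Wilson and Gallagher's data.

We show that the answer depends on the order relation of the word model. Ignoring factors polynomial in grammar size, word length and inverse error, the best efficient learner needs about $|\Sigma|^\alpha$ uniformly drawn examples. For every fixed $k\ge 2$, the exponent $\alpha$ is as follows.

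| Model | Hypotheses | Assumption | $\alpha$ |
|---|---|---|---|
| successor | grammars | none | $0$ |
| precedence | grammars of bounded constraint size | $\mathsf{NP}=\mathsf{RP}$ | $0$ |
| precedence | grammars of bounded constraint size | $\mathsf{NP}\ne\mathsf{RP}$ | $k$ |
| precedence | arbitrary circuits | one-way functions | $k$ |

For local constraints, then, features give an exponential saving in the dependence on the alphabet. For long-distance constraints, under the assumptions of the last two rows, BUFIA already has the best possible exponent. The obstacle is computational, since a learner with unlimited time has exponent $0$ in both models.

Our criterion of success is that of De et al. (2015). They used signature schemes to show that it is hard to learn to *generate* the solutions of a formula. Our learners need only *recognize* words. Feng et al. (2025) give conditions under which Valiant's (1984) elimination algorithm, the propositional counterpart of BUFIA, needs few solutions. They also prove information-theoretic lower bounds. For labeled examples, trade-offs between time and data are known from one-way functions (Decatur et al., 2000; Servedio, 2000) and from NP-hardness (Blanc et al., 2025). Those results concern specially constructed classes. Ours concern the Strictly Piecewise languages and match the upper bound in the exponent.

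Section 2 collects preliminaries, and Section 3 defines the grammars. Section 4 states the learning problem. Section 5 gives the learner for the successor model. Section 6 shows what precedence grammars can encode, and Sections 7 and 8 derive the two lower bounds. Section 9 identifies a weaker goal that remains attainable with precedence. Section 10 concludes.

## 2 Preliminaries

### 2.1 Elements of Language Theory

There are $n$ binary features, and the alphabet is $\Sigma=\{0,1\}^n$. The set of words of length $N$ is $\Sigma^N$. A *bundle* assigns values to some of the features. A symbol *bears* a bundle if it has those values. Logarithms written $\log$ are binary, and matrices are over the two-element field.

### 2.2 Elements of Complexity Theory

A *one-way function* is a length-preserving, polynomial-time function $f$ that no family of polynomial-size circuits inverts on $f(x)$, for uniform $x$, with non-negligible probability. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. We use five known results.

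**Fact 1** (Blumer et al., 1987). Fix a distribution and a family of at most $2^b$ sets, and draw at least $(b+2)/\varepsilon$ independent examples. With probability at least $5/6$, every set in the family that contains all the examples has probability at least $1-\varepsilon$.

**Fact 2** (Stockmeyer, 1985). If $\mathsf{NP}=\mathsf{RP}$, the number of inputs accepted by a circuit can be approximated within a factor $4/3$ in randomized polynomial time, with exponentially small failure probability.

**Fact 3** (Valiant and Vazirani, 1986). Suppose a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

**Fact 4** (Goldreich and Levin, 1989; see Goldreich, 2001, §2.5). Let $x\in\{0,1\}^v$, and let $A$ be a uniform $m\times v$ matrix. Suppose a test has advantage at least $\gamma$ between $(A,Ax)$ and the uniform distribution. Given access to the test, a randomized algorithm outputs $x$ in time $\mathrm{poly}(v2^m/\gamma)$ with probability $1/\mathrm{poly}(v2^m/\gamma)$.

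**Fact 5** (leftover hash lemma; Håstad et al., 1999). Suppose no value of a random string $Z$ has probability above $2^{-m-h}$. If $A$ is an independent uniform matrix with $m$ rows, then $(A,AZ)$ is within statistical distance $2^{-h/2-1}$ of uniform.

## 3 Subfactors, Grammars, and Languages

We work with the string-shaped subfactors used in the examples of Chandlee et al. (2019).

**Definition 1 (Subfactors).** A *subfactor of size* $j$ is a sequence of bundles $b_1\cdots b_j$. In the *precedence* model, it *occurs* in a word if there are positions $i_1<\dots<i_j$ bearing $b_1,\dots,b_j$ respectively. In the *successor* model, the positions must also be consecutive.

We write $g\sqsubseteq g'$ if $g$ can be matched into $g'$ in the same way, with each bundle contained in its image. In that case $g$ occurs in every word in which $g'$ occurs. Let $F_k$ be the set of subfactors of sizes $1$ to $k$. Then $|F_k|+1\le(3^n+1)^k\le 2^{2nk}$.

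**Definition 2 (Grammars).** A *grammar* is a set $G\subseteq F_k$, whose members are called *constraints*. The set $L_N(G)$ consists of the words of length $N$ in which no constraint occurs.

The successor model gives Strictly Local languages, and the precedence model gives Strictly Piecewise languages (Rogers et al., 2010). For example, $[+\mathtt{nasal}][-\mathtt{voice}]$ under successor bans a voiceless sound directly after a nasal. Under precedence it bans one anywhere after a nasal.

Given a nonempty sample $D$, BUFIA returns the set $B(D)$ of minimal members of $F_k$ that occur in no word of $D$. Every member of $F_k$ absent from $D$ lies above some member of $B(D)$.

## 4 The Learning Problem

Fix $k\ge2$ and one of the two models.

**Definition 3 (The Learning Problem).** A *target* is a nonempty set $L=L_N(G)$ with $|G|\le s$. A learner receives $n,N,s,\varepsilon$ and draws independent uniform examples from $L$. It returns a hypothesis $H\subseteq\Sigma^N$, given as a grammar or a Boolean circuit. It *succeeds* if
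$$|H\,\triangle\,L|\le\varepsilon|L|.$$
It *learns* if it succeeds with probability at least $2/3$ on every target. It is *efficient* if it runs in randomized time polynomial in $|\Sigma|,N,s,1/\varepsilon$.

An efficient learner has time to inspect every subfactor, as BUFIA does in the worst case. What remains at issue is the amount of data.

**Definition 4 (Data Exponent).** The *data exponent* of a class of efficient learners is the infimum of the $\alpha$ such that one of them learns from $|\Sigma|^\alpha\,\mathrm{poly}(N,s,1/\varepsilon)$ examples.

**Proposition 1.** In either model, returning $B(D)$ learns from $O(|\Sigma|^k/\varepsilon)$ examples. On some targets it needs at least $(1-\varepsilon)|\Sigma|^k$.

*Proof.* Each target constraint lies above a member of $B(D)$, so $D\subseteq L_N(B(D))\subseteq L$. Every grammar is equivalent to a set of forbidden strings of length at most $k$. There are at most $2^{2|\Sigma|^k}$ such sets, so Fact 1 gives the upper bound. For the lower bound, take $N=k$ and $G=\emptyset$. Then $L=\Sigma^k$ and $L_N(B(D))=D$. ∎

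Thus the features make $B(D)$ more general in form, but its language is the one obtained by memorizing strings.

## 5 A Greedy Learning Algorithm

To generalize further, a learner must discard some of $B(D)$. Our principle is to keep the gaps that exclude the most words. Algorithm 1 is greedy set cover, in the manner of Haussler (1988). Hayes and Wilson (2008) use expected violations under the current grammar in a related way, as a heuristic.

> **Algorithm 1**
>
> **Data:** a sample $D$, a multiset $Q$ of words of length $N$, and a number of rounds $\tau$
>
> **Result:** a grammar $G\subseteq B(D)$
>
> 1. Set $G\leftarrow\emptyset$. If $B(D)=\emptyset$, return $G$.
> 2. Repeat $\tau$ times:
>    - Score each $g\in B(D)$ by the number of words of $Q\cap L_N(G)$ in which it occurs.
>    - Add to $G$ a member whose score is at least half the maximum.
> 3. Return $G$.

**Proposition 2.** Let $G^*$ be any grammar with $|G^*|\le s$ and $D\subseteq L_N(G^*)$. The output of Algorithm 1 satisfies $D\subseteq L_N(G)$ and
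$$|Q\cap L_N(G)|\le|Q\cap L_N(G^*)|+e^{-\tau/(2s)}|Q|.$$

*Proof.* The first claim holds because $G\subseteq B(D)$. For the second, let $\Delta=|Q\cap L_N(G)|-|Q\cap L_N(G^*)|$. This quantity starts at no more than $|Q|$ and never increases.

Suppose $\Delta>0$. At least $\Delta$ words of $Q\cap L_N(G)$ violate $G^*$, so some $g^*\in G^*$ occurs in at least $\Delta/s$ of them. Since $g^*$ is absent from $D$, some $g\in B(D)$ has $g\sqsubseteq g^*$. The score of $g$ is at least $\Delta/s$. Hence the round reduces $\Delta$ by at least $\Delta/(2s)$. ∎

**Theorem 1.** In the successor model, an efficient learner that returns a subset of $B(D)$ learns from $\lceil(8ksNn^2+4)/\varepsilon\rceil$ examples. If $\mathsf{NP}=\mathsf{RP}$, the same holds in the precedence model.

*Proof.* Run Algorithm 1 with $Q=\Sigma^N$ and $\tau=2sNn$, and let $H=L_N(G)$. The error term in Proposition 2 is $e^{-Nn}2^{Nn}<1$. Therefore $|H|\le|L|$, and so $|H\setminus L|\le|L\setminus H|$.

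There are at most $2^{2nk\tau}$ grammars with at most $\tau$ constraints. By Fact 1, with probability at least $5/6$ we have $|L\setminus H|\le\varepsilon|L|/2$. In that case the learner succeeds.

It remains to compute the scores without listing $Q$. The score of $g$ is $|L_N(G)|-|L_N(G\cup\{g\})|$. Under successor, each of these numbers counts paths in a deterministic automaton that remembers the last $k-1$ symbols. Dynamic programming computes it in polynomial time.

Under precedence, each score is the number of words accepted by a polynomial-size circuit. Fact 2 approximates all scores within $4/3$, with total failure probability below $1/6$. The member with the best estimate has at least $9/16$ of the maximum score. ∎

**Remark 1.** This learner never consults frequencies in the data. Its output depends only on which subfactors are attested. If the examples come from an arbitrary distribution on $L$, the same proof gives a hypothesis that covers $1-\varepsilon$ of that distribution and has no more words than $L$.

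With unlimited time, the scores can be computed exactly in both models. We now show that under precedence the difficulty of counting affects every efficient learner.

## 6 Precedence Grammars and Systems of Conditions

A precedence constraint can compare two positions at any distance. This lets a grammar check an arbitrary computation.

Fix $0<\eta<1$. For large $n$, put
$$\nu=\lfloor\eta n/(4k)\rfloor,\qquad N=2^\nu,\qquad s=N^3,\qquad m=k(n-\nu),\qquad T=2^m,\qquad q=\lfloor|\Sigma|^{k-\eta}\rfloor.$$
These values are used throughout Sections 6 to 8. Since $N^{4k}\le|\Sigma|^\eta$ and $T=|\Sigma|^k/N^k$, we have $N,s\le|\Sigma|^\eta$ and
$$1\le q\le T/N^6,\qquad T,|\Sigma|\le N^{O(1)}.\tag{1}$$

**Definition 5 (Systems).** A *system* has $m$ Boolean *name variables*, some further Boolean variables, and at most $N-k$ *conditions*. Each condition is a predicate on at most six variables, and each further variable appears in some condition. A *solution* is an assignment satisfying all conditions. Its *name* $\sigma\in\{0,1\}^m$ is the value of the name variables. The solutions with name $\sigma$ form the *branch* $\sigma$.

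We write a solution as a word of length $N$. The first $\nu$ features of a symbol are its *address*, and the rest are its *content*.

- The addresses run through their $N$ values in increasing order.
- The contents of the first $k$ symbols spell the name.
- Each later symbol displays the values of the variables of one condition, padded with zeros. Empty conditions fill any remaining positions.

This encoding is injective, and we identify solutions with their words.

**Proposition 3.** For large $n$, the set of solutions of a system is $L_N(G)$ for a precedence grammar with $|G|\le s$. The same is true after any one branch is removed.

*Proof.* Forbid the following subfactors.

1. For all $i\ge j$, address $i$ followed by address $j$.
2. At the address of each condition, each padding bit equal to $1$ and each falsifying assignment.
3. For each pair of addresses and each variable displayed at both, the two ways of disagreeing on it.

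By (1.) in this list, a word of length $N$ has every address exactly once, in order. By (2.) and (3.), it then encodes a solution. Conversely, every solution obeys these constraints. One more constraint, of size $k$, spells a name and removes its branch. The total is at most $N^2+N(n+64)+6N^2+1\le N^3$. ∎

Both lower bounds use this last constraint. A sample of size $q$ shows only a vanishing fraction of the $T$ names. Almost all the missing names are accidental gaps, which the learner must allow. One missing name is a systematic gap, and the branch it excludes is larger than the whole target. We arrange that this name is hard to single out.

## 7 Learners That Return Grammars

Call a learner *$K$-bounded* if it returns a precedence grammar whose constraints have size at most $K$. The constant $K$ may exceed $k$, and the number of constraints is unrestricted.

**Theorem 2.** Let $K\ge k\ge2$, $0<\eta<1$ and $\varepsilon=2^{-5K-4}$. Suppose that, for all large $n$ and with $N,s$ as in Section 6, an efficient $K$-bounded learner learns precedence targets from at most $|\Sigma|^{k-\eta}$ examples. Then $\mathsf{NP}=\mathsf{RP}$.

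The proof hides bits from a bounded number of probes by splitting them into parity shares, as in Ishai et al. (2003). It then decodes a witness from partial information, in the spirit of Sivakumar (1999).

*Proof.* Let $\varphi$ be a formula of large length $\lambda$ with exactly one satisfying assignment $w$. By Fact 3, it suffices to find $w$. Take the least $n$ for which $N\ge\lambda^3$. Then $T$ and $|\Sigma|$ are polynomial in $\lambda$, and $m=O(\log\lambda)$. Put $\rho=2^{-5K}$, so that $\varepsilon=\rho/16$.

*The system.* Let $A$ be any matrix with $m$ rows and one column for each variable of $\varphi$. Build a 3-CNF formula $\psi(\sigma,a)$ saying that $a$ lists an assignment satisfying $\varphi$, whose image under $A$ is $\sigma$, together with the gate values of this check. Its only solution is a pair $(\sigma^*,a^*)$ with $\sigma^*=Aw$. Both $|a|$ and the number $h$ of clauses are $O(\lambda\log\lambda)$.

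For a clause $c$, let $e_c(\sigma,a)$ be $1$ if $c$ is false and $0$ otherwise. Put $\ell=m+|a|+2$. Introduce variables $x_{j,i}$ and $y_{c,j,i}$, where $1\le j\le\ell$ and $i$ ranges over the integers modulo $K+1$. The conditions are
$$y_{c,j,i}+y_{c,j,i+1}\equiv e_c(\sigma,a)\,x_{j,i}\pmod 2 .\tag{2}$$
Each has at most six variables, and there are $O(\lambda^2\log^2\lambda)\le N-k$ of them. Note that $\psi$ itself is not imposed.

Fix $\sigma,a,x$. For given $c$ and $j$, the cycle of equations (2) has two solutions if $e_c=0$ or the row $x_j$ has even parity. Otherwise it has none. Hence $(\sigma,a,x)$ extends to a solution exactly when all rows are even or $(\sigma,a)=(\sigma^*,a^*)$. It then extends in $2^{h\ell}$ ways.

Call a solution *even* if all its rows are even. Every branch has $E=2^{|a|+K\ell+h\ell}$ even solutions. They can be sampled uniformly in polynomial time without knowing $w$. Branches other than $\sigma^*$ contain nothing else. The solutions extending $(\sigma^*,a^*)$ number $2^{(K+1)\ell+h\ell}=4TE$.

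*What a successful hypothesis reveals.* Let the target $L$ consist of all branches except $\sigma^*$, so that $|L|<TE$. For a hypothesis $H$, let $R(\sigma)$ be the fraction of even solutions with name $\sigma$ that $H$ rejects. Let $\bar R$ be its average over all names. We claim that success implies
$$\bar R\le\varepsilon+1/T\qquad\text{and}\qquad R(\sigma^*)\ge\rho.\tag{3}$$

The first inequality is immediate. For the second, success gives $|H|\le2|L|<4TE$. So $H$ rejects some solution $\zeta$ extending $(\sigma^*,a^*)$. A constraint of $H$ occurs in $\zeta$ at some set of at most $K$ positions. Draw a uniform even solution with name $\sigma^*$, and compare it with $\zeta$ at those positions.

- The positions display at most $3K$ variables of $a$. These agree with $a^*$ with probability at least $2^{-3K}$. Assume they do. Then $e_c=0$ for every clause displayed.
- They display at most $K$ entries of $x$. Any $K$ entries are independent and uniform, since rows have length $K+1$. They agree with $\zeta$ with probability at least $2^{-K}$.
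- They involve at most $K$ pairs $(c,j)$. For each pair, $y_{c,j,i}$ is constant in $i$ in both solutions. In the random solution these constants are independent and uniform. They agree with $\zeta$ with probability at least $2^{-K}$.

So with probability at least $\rho$ the same constraint occurs in the random solution. This proves (3).

*Finding $w$.* Consider the following test on a pair $(A,\sigma)$.

1. Build the system for $A$, and run the learner on uniform even solutions.
2. Estimate $\bar R$ by sampling, within $\rho/32$ and with failure probability $o(1)$. If the estimate exceeds $\rho/8$, output $0$.
3. Draw a uniform even solution with name $\sigma$. Output $1$ exactly when $H$ rejects it.

The examples in step 1 are within statistical distance $q/T=o(1)$ of examples from $L$. By (3), the test outputs $1$ on $(A,Aw)$ with probability at least $(2/3-o(1))\rho$. When $\sigma$ is uniform, step 2 limits this probability to $5\rho/32+o(1)$.

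The test therefore has constant advantage. Since $2^m$ is polynomial in $\lambda$, Fact 4 yields $w$ in polynomial time with inverse polynomial probability. We repeat and check each candidate against $\varphi$. ∎

## 8 Learners That Return Arbitrary Hypotheses

Theorem 2 uses the limited expressive power of the hypothesis. A circuit could simply test the parities. To defeat all hypotheses, we make a word from the large branch computationally indistinguishable from a fresh example.

### 8.1 Instances with Few Witnesses

The next proposition follows the hashing method of Goldreich et al. (1993) and Håstad et al. (1999). We give the proof because we need control over the number of witnesses, which an arbitrary pseudorandom generator does not provide.

**Proposition 4.** Let $f$ be one-way and let $C$ be a constant. For all large $\lambda$ and each power of two $t$ with $2\le t\le\lambda^C$, there are

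- a relation between *instances* $u\in\{0,1\}^d$, where $\lambda\le d=O(\lambda^2)$, and *witnesses* $x\in\{0,1\}^\lambda$, and
- a set $X\subseteq\{0,1\}^\lambda$ of density $\delta\ge1/(\lambda+1)$,

with the properties below. Call $(u,x)$ *planted* if $x$ is uniform in $X$ and $u$ is uniform among the instances that $x$ witnesses.

(a) Each $x$ witnesses exactly a fraction $2^{-\lambda}/t$ of the instances. The relation has a circuit of size $\lambda^{O(1)}$, with exponent depending only on $f$.

(b) A planted instance has at most $1+3/t$ witnesses in expectation.

(c) No circuit of size $\lambda^C$ has advantage above $1/t^2$ between a planted instance and a uniform one.

*Proof.* Classify each $x$ by $e=\lfloor\log|f^{-1}(f(x))|\rfloor$. Let $X$ be a largest class, and fix its value of $e$. Put $h=4\log t+2$ and
$$m_1=\max\{0,\ \lambda-e-1-\lceil\log(\lambda+1)\rceil-h\},\qquad m_2=\max\{0,\ e-h\},$$
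$$m_3=\lambda+\log t-m_1-m_2 .$$
Then $1\le m_3=O(\log\lambda)$. An instance is a tuple $(A_1,A_2,A_3,v)$, where $A_i$ is an $m_i\times\lambda$ matrix and $v$ has $\lambda+\log t$ bits. The string $x$ witnesses it if
$$v=(A_1f(x),\ A_2x,\ A_3x).$$
Part (a) follows at once.

For (b), let $x$ be the planted witness and let $x'\ne x$. If $f(x')\ne f(x)$, then $x'$ is a witness with probability $2^{-\lambda}/t$. Fewer than $2^{e+1}$ strings have $f(x')=f(x)$. Each of these is a witness with probability $2^{-m_2-m_3}\le2^{-e}/t$. Summing gives (b).

For (c), we replace the three parts of $v$ by uniform strings, starting with the last.

Suppose that, for infinitely many $\lambda$, a circuit of size $\lambda^C$ detects the replacement of $A_3x$ with advantage at least $1/(2t^2)$. By averaging and Fact 4, a polynomial-size circuit recovers $x$ from $(f(x),A_2,A_2x)$ with some probability $\gamma\ge1/\mathrm{poly}(\lambda)$. Run this circuit on $f(x)$ with a uniform guess in place of $A_2x$. For each preimage, the guess is right with probability $2^{-m_2}$. There are at least $2^{m_2}$ preimages, and outputting different preimages are disjoint events. So the circuit finds a preimage with probability at least $\gamma$ when $x\in X$, and at least $\delta\gamma$ overall. This contradicts one-wayness.

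Given $f(x)$, the string $x$ is uniform on at least $2^e$ values. By Fact 5, replacing $A_2x$ costs at most $1/(4t^2)$. No value of $f(x)$ has probability above $(\lambda+1)2^{e+1-\lambda}$, so replacing $A_1f(x)$ also costs at most $1/(4t^2)$. A part of length zero costs nothing. The total is at most $1/t^2$. ∎

### 8.2 The Lower Bound

We need instances for all $T$ branches, but the grammar is far too small to list them. We generate them with the designs of Nisan and Wigderson (1994). Their table argument also lets us supply the learner with examples that no efficient procedure is known to produce. Krajíček (2011) likewise stores witnesses in such tables, in the setting of proof complexity.

**Theorem 3.** Suppose one-way functions exist. Let $k\ge2$ and $0<\eta<1$, take $N,s$ as in Section 6, and put $\varepsilon=1/N$. For every efficient learner that draws at most $|\Sigma|^{k-\eta}$ examples, and all large $n$, there is a precedence target on which it succeeds with probability less than $2/3$.

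*Proof.* Suppose that for infinitely many $n$ the learner succeeds with probability at least $2/3$ on every target. We consider large $n$ of this kind.

*Parameters.* Put $t=2^{\lfloor\nu/2\rfloor}$. By (1), there is a constant $r$ with $t^r\ge T^2$. Let $\lambda=\lfloor N^\beta\rfloor$ for a small constant $\beta>0$, and apply Proposition 4 with a sufficiently large $C$. We require $\beta$ to be small enough that
$$\delta^r\ge(\lambda+1)^{-r}\ge N^{-1/2}.\tag{4}$$

Let $\mathbb F$ be a field of characteristic two with $d\le|\mathbb F|<2d$. Fix a constant $c$ with $|\mathbb F|^c\ge T$. Read the names as distinct polynomials over $\mathbb F$ of degree less than $c$. Let $I_\sigma\subseteq\mathbb F^2$ be the graph of $\sigma$ on the first $d$ field elements. Two such graphs share fewer than $c$ points.

*The system.* A *seed* $z$ consists of strings $z_{j,i}\in\{0,1\}^{\mathbb F^2}$ for $j\le r$ and $i\le t$. Let $u_{\sigma,j,i}$ be the instance obtained by restricting $z_{j,i}$ to $I_\sigma$. Each name thus has $r$ rows of $t$ instances. A solution gives a witness for one instance in each row. That is, it is a tuple
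$$\zeta=(\sigma;\ i_1,x_1,\dots,i_r,x_r)$$
in which each $x_j$ witnesses $u_{\sigma,j,i_j}$.

For fixed $z$, this is checked by a circuit of size $O(t\lambda^\kappa)$, where $\kappa$ depends only on $f$. We also require $\beta\le1/(4\kappa)$, so the size is $O(N^{3/4})$. Adding a variable and a condition for each gate, and requiring the output to be $1$, gives a system. The gate values are determined by $\zeta$ and $z$, so the number of solutions is unchanged.

Let $W$ be the set of solutions, and let $W^{-\sigma}$ be $W$ without the branch $\sigma$. By Proposition 3, each of these is a target whenever it is nonempty.

*Two experiments.* In both, choose $\sigma$ and $i_1,\dots,i_r$ uniformly and independently.

- In Experiment 0, the $r$ instances $u_{\sigma,j,i_j}$ are planted, independently.
- In Experiment 1, all $rt$ instances $u_{\sigma,j,i}$ are planted, independently.

All remaining bits of $z$ are uniform. Let $x_j$ be the planted witness of $u_{\sigma,j,i_j}$, and let $\zeta$ be the resulting solution. Run the learner on examples from $W^{-\sigma}$, and *accept* if $\zeta\in H$. If $W^{-\sigma}$ is empty, reject. Call the acceptance probabilities $P_0$ and $P_1$.

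*Step 1: $P_0\ge2/3-o(1)$.*

Call a solution *good* if all its $x_j$ lie in $X$, and let $Y$ be the number of good solutions. For uniform $z$, part (a) gives $\mathbb E|W|=T$ and $\mathbb EY=T\delta^r$.

Also by (a), the pair $(z,\zeta)$ in Experiment 0 is uniform among all pairs in which $\zeta$ is a good solution for $z$. So given $z$, the solution $\zeta$ is uniform among the good ones. Moreover, every event $\mathcal E$ about $z$ satisfies
$$\Pr\nolimits_0[\mathcal E]=\frac{\mathbb E[Y\mathbf 1_{\mathcal E}]}{T\delta^r},$$
where the expectation is over uniform $z$. With (4), this yields
$$\Pr\nolimits_0\big[Y<N^{-3/4}|W|\big]\le N^{-1/4},\qquad \Pr\nolimits_0\big[Y<T/N\big]\le N^{-1/2}.\tag{5}$$

First suppose the learner is given examples from all of $W$. Then $H$ is independent of $\zeta$ given $z$. A successful $H$ rejects at most $|W|/N$ solutions. Outside the first event in (5), these are at most a fraction $N^{-1/4}$ of the good solutions. Hence $\zeta\in H$ with probability at least $2/3-o(1)$.

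Now we pass from $W$ to $W^{-\sigma}$. The size of the branch $\sigma$ is the product, over its $r$ independent rows, of the total number of witnesses in the row. By (a) and (b), each factor has expectation at most $1+3/t+(t-1)/t\le3$. So with probability $1-o(1)$, the branch has at most $N$ solutions, and by (5) also $|W|\ge T/N$. In that case, removing the branch changes the distribution of the sample by at most $qN^2/T=o(1)$.

*Step 2: $P_1\le1/3+o(1)$.*

Condition on $\sigma$ and the planted instances. For $\sigma'\ne\sigma$, each $u_{\sigma',j,i}$ is uniform apart from fewer than $c$ fixed bits. By (a), it has at most $2^c/t$ witnesses in expectation. Rows are independent, so $\mathbb E|W^{-\sigma}|\le2^{cr}T$. Thus $|W^{-\sigma}|\le T^{3/2}$ with probability $1-o(1)$. In that case a successful $H$ contains at most $T^{3/2}$ words of the branch $\sigma$.

In Experiment 1, the indices $i_1,\dots,i_r$ are independent of $(z,\sigma,H)$. Given these three, $\zeta$ therefore takes each value with probability at most $t^{-r}\le T^{-2}$. So a successful $H$ contains $\zeta$ with probability at most $T^{-1/2}$. The learner fails with probability at most $1/3$, and the bound follows.

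*Step 3: the gap between $P_0$ and $P_1$ contradicts (c).*

Steps 1 and 2 give $P_0-P_1\ge1/4$. Fix $\sigma,i_1,\dots,i_r$ so as to preserve this gap. Change the other $r(t-1)$ instances of $\sigma$ from uniform to planted, one at a time. For one of them, say $u$, the acceptance probability changes by at least $1/(4rt)$. Fix $\zeta$ and all bits of $z$ outside $u$ so as to preserve this change. We show that the rest of the experiment is a small circuit with input $u$.

To draw the examples, choose $q$ independent uniform linear orders on the set of all tuples. For each order, take the first member of $W^{-\sigma}$. For every $u$, this gives exactly $q$ independent uniform examples. By averaging, fix the orders and the learner's coins, again preserving the change.

A branch $\sigma'\ne\sigma$ depends on fewer than $c$ bits of $u$. For each such $\sigma'$, each setting of those bits, and each order, store the first tuple of the branch together with its rank. If the branch is empty, store that fact. The table has at most $T2^cq$ entries, each of polynomial length.

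On input $u$, the circuit looks up every branch and takes the tuple of least rank in each order. It now knows all of $z$, so it can compute the gate values and write these tuples and $\zeta$ as words. It runs the learner and evaluates $H$ on $\zeta$.

By (1), this circuit has size $N^{O(1)}\le\lambda^C$. Its advantage is at least $1/(4rt)>1/t^2$, which contradicts (c). ∎

**Corollary 1.** Fix $k\ge2$. The data exponent of the successor model is $0$. In the precedence model, for each $K\ge k$, the exponent of $K$-bounded learners is $0$ if $\mathsf{NP}=\mathsf{RP}$ and $k$ otherwise. If one-way functions exist, the exponent of all efficient precedence learners is $k$.

*Proof.* The upper bounds are Proposition 1 and Theorem 1. Suppose a precedence learner uses $|\Sigma|^\alpha\,\mathrm{poly}(N,s,1/\varepsilon)$ examples with $\alpha<k$. In Theorems 2 and 3 we have $N,s,1/\varepsilon\le|\Sigma|^\eta$. For small enough $\eta$ and all large $n$, the learner therefore uses at most $|\Sigma|^{k-\eta}$ examples, and those theorems apply. ∎

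**Remark 2.** Both reductions know the whole system. The lower bounds therefore hold even if the learner is told every target constraint except, possibly, the one that removes a branch.

## 9 Learning Minimal Contrasts

Phonotactic knowledge is often tested by changing a word slightly and asking whether the result is acceptable. This weaker task needs little data in either model.

A *symmetric perturbation* is a polynomial-time random map on $\Sigma^N$ that takes $w$ to $w'$ with the same probability as $w'$ to $w$. Flipping one random feature at one random position is an example. Let $\pi$ be the distribution of a perturbed uniform word of $L$. The next result combines Algorithm 1 with the neighborhoods of Smith and Eisner (2005) and the use of unlabeled data in Liu et al. (2002).

**Proposition 5.** In either model, for any given symmetric perturbation, an efficient learner uses $O(kns\,\varepsilon^{-2}\log(2/\varepsilon))$ examples and, with probability at least $2/3$, returns a grammar whose language $H$ satisfies
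$$|L\setminus H|\le\varepsilon|L|\qquad\text{and}\qquad\pi(H\,\triangle\,L)\le\varepsilon.$$

*Proof.* Use half of the examples as $D$, and perturb the others to form $Q$. Run Algorithm 1 with $\tau=\lceil2s\ln(8/\varepsilon)\rceil$, computing the scores directly.

There are at most $2^{2nk\tau}$ grammars with at most $\tau$ constraints. By Hoeffding's inequality, with probability at least $5/6$, the sample $Q$ estimates the $\pi$-probability of all their languages within $\varepsilon/8$. Proposition 2 then gives $\pi(H)\le\pi(L)+3\varepsilon/8$. By Fact 1, $|L\setminus H|\le\varepsilon|L|/8$ with probability at least $5/6$.

Symmetry gives $\pi(w)\le1/|L|$ for every word $w$, so $\pi(L\setminus H)\le\varepsilon/8$. Finally,
$$\pi(H\,\triangle\,L)=\pi(H)-\pi(L)+2\pi(L\setminus H)\le5\varepsilon/8.\qquad∎$$

## 10 Conclusion

We asked whether features let an efficient learner use less positive data than memorization. For fixed $k$ and uniformly drawn words of one length, they do under successor. A greedy choice among the most general gaps reduces the dependence on the alphabet from $|\Sigma|^k$ to $\log^2|\Sigma|$, without using frequencies. Under precedence, learners that return constraints of bounded size cannot lower the exponent at all unless $\mathsf{NP}=\mathsf{RP}$. No efficient learner can lower it if one-way functions exist.

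These lower bounds are asymptotic and concern the worst case, and the hard grammars do not resemble attested harmony systems. They show that a data-efficient account of long-distance phonotactics needs something beyond features and small grammars. It might restrict the grammars further, or adopt a weaker goal such as that of Section 9. We do not know whether the assumption of Theorem 3 can be weakened to a worst-case one.
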